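# How Many Marginal Quantiles Does Optimism Need? The Exact Regret of BUCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm BUCRL learns an unknown Markov Decision Process (MDP) by bounding the probability of every subset of next states with posterior quantiles. We ask how its regret depends on the number of subsets used, and we answer up to universal constants. Take $S$ states, $A$ actions, diameter $D$, a polynomially large horizon $T$ and confidence parameter $1/T$. The best family of $m$ subsets has worst-case expected regret of order

$$\sqrt{DSAT\ln T\,\Big(\ln\min\{S,D\}+\frac{S}{\ln(2m/S)}\Big)}.$$

Near-minimax regret therefore needs nearly exponentially many quantiles. Even with all of them, a factor $\sqrt{\ln\min\{S,D\}}$ remains, and this gives the exact order of the regret of BUCRL itself. Our upper bound does not require the true MDP to be plausible, a property that BUCRL can violate with certainty. We also prove that Clopper–Pearson upper limits are concave in the number of successes at confidence 95% or more, which justifies the planner of BUCRL.

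## 1 Introduction

An optimistic learner surrounds each unknown transition vector with a set of plausible vectors and plans with the most favourable one. Tossou, Dimitrakakis and Basu [1] build this set from marginal posterior quantiles. Marginal quantiles depend on a choice of coordinates, and their algorithm BUCRL takes as coordinates the probabilities of all subsets of next states. We study what this choice achieves, and whether fewer coordinates would do.

**Problem Formulation.** The MDP has a set $\mathcal S$ of $S\ge2$ states, $A\ge 2$ actions per state, and transition vectors $p_{s,a}$. Rewards lie in $[0,1]$ and have means $r(s,a)$. For vectors $p,f$ and $E\subseteq\mathcal S$, write $pf=\sum_s p(s)f(s)$, $p(E)=\sum_{s\in E}p(s)$ and $\operatorname{sp}f=\max f-\min f$.

**Definition 1 (Diameter).** Let $\tau_y(s)$ be the least expected time to reach $y$ from $s$. The diameter is $D=\max_{s,y}\tau_y(s)$.

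We assume $D<\infty$. The optimal gain $V^*$ and a bias $h$ then satisfy
$$V^*+h(s)=\max_a\{r(s,a)+p_{s,a}h\},$$
and $H:=\max\{1,\operatorname{sp}h\}\le D$ [17, 22]. The gaps and the regret are
$$\Delta(s,a)=V^*+h(s)-r(s,a)-p_{s,a}h\ge0,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*-r(s_t,a_t)\big).$$
The letters $c,C$ denote universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

**Related Work.** Every algorithm has worst-case regret $\Omega(\sqrt{DSAT})$ [3]. Bernstein intervals on single states give $\tilde O(S\sqrt{DAT})$ [4]. Intervals on all subsets come from UCRL-V [2]. For BUCRL, [1] states a bound $\tilde O(\sqrt{DSAT})$ with a factor $\min\{S,\log_2^2 2D\}$ under the root. Its argument assumes that the true MDP is plausible, which can fail (Section 2).

Zhang and Ji [5] reached the minimax rate up to logarithms by estimating the bias. Boone and Zhang [6] did so tractably, with leading term $\sqrt{HSAT\ln(SAT/\delta)}$. Zamir, Zurek and Chen [7] reduced the additive term to $\tilde O(H^2S^3A)$ without prior knowledge, and to $\tilde O(HS^2A)$ when $H$ is known. These works also cover weakly communicating MDPs, which we do not. For episodic MDPs, logarithmic factors were recently removed in [8].

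Posterior quantiles are used by Bayes-UCB [9] and, for episodic MDPs, by Bayes-UCBVI [10]. The exact worst-case order of UCB in bandits is studied in [11]. We know of no earlier result relating regret to the number of constrained subsets, and of no lower bound specific to BUCRL.

We borrow several ideas. The self-bounding control of the variance of the value error follows [12, 7]. The ratio $S/\ln(2m/S)$ is familiar from approximating Euclidean balls by polytopes [14], and we obtain it from the partial colouring lemma of [13]. Our concavity proof uses the randomized confidence limits of Stevens [16].

**Our Contributions.**

- We find the best regret obtainable from $m$ marginal quantiles, for every $m$, and give an explicit optimal family (Theorem 1).
- We prove a near-minimax bound for the unmodified BUCRL (Theorem 2). It is $\tilde O(\sqrt{DSAT})$ once $T\ge DS^3A$. When $H\asymp D$, the prior-free bound of [7] needs $T\ge D^2S^3A$.
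- We show that no family of subsets matches the leading term of [6] up to a constant (Theorem 3).
- We prove concavity of the Beta quantiles used by BUCRL (Proposition 1).

## 2 Algorithms Description and Analysis

A *family* $\mathcal F$ is a collection of nonempty proper subsets of $\mathcal S$ that contains all singletons. It is fixed in advance and used for every state-action pair.

**Priors and Quantiles.** As in [1], upper limits use the prior $\mathrm{Beta}(1,0)$ and lower limits use $\mathrm{Beta}(0,1)$. After $x$ successes in $n$ trials, the upper limit $U(x)=U_{n,\alpha}(x)$ is the $(1-\alpha)$-quantile of $\mathrm{Beta}(x+1,n-x)$, with $U(n)=1$. Equivalently,
$$\mathbb P\big(\mathrm{Bin}(n,U(x))\le x\big)=\alpha\qquad(x<n).$$
The lower limit is $1-U(n-x)$. These are the Clopper–Pearson limits. At time $t$ the levels are those of [1]:
$$\alpha=\frac{\delta}{4SA\ln 2t}\ \text{ for rewards},\qquad \alpha=\frac{\delta}{8S^2A\ln 2t}\ \text{ for transitions}.$$
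Each observed reward is replaced by a Bernoulli draw with that mean.

**Algorithm BUCRL($\mathcal F$).** Episode $k$ starts at time $t_k$ and has three steps.

1. For each pair $(s,a)$, let $n$ be its number of visits and $X(E)$ its number of transitions into $E$. Let $\hat r(s,a)$ be the upper limit for its reward. Let $\mathcal P(s,a)$ be the set of probability vectors $q$ with
$$1-U(n-X(E))\le q(E)\le U(X(E))\qquad\text{for all }E\in\mathcal F.$$
2. Put $\mathcal T_ku(s)=\max_a\{\hat r(s,a)+\max_{q\in\mathcal P(s,a)}qu\}$. Find $u_k$ with $\operatorname{sp}(\mathcal T_ku_k-u_k)\le t_k^{-1/2}$, and a policy $\pi_k$ attaining the maximum in $\mathcal T_ku_k$.
3. Play $\pi_k$ until the sum of $1/n_t$ over the episode reaches 1. Here $n_t$ is the count of $(s_t,a_t)$ at time $t_k$, or 1 if that count is zero.

Our results hold for every way of carrying out step 2. BUCRL is the case of the *full family*, which contains all nonempty proper subsets.

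**The true MDP need not be plausible.** Let $p_{s,a}$ be uniform and $\log_2(1/\alpha)<n\le S/2$. The set of states not yet observed from $(s,a)$ has probability at least $1/2$. Its upper limit is $1-\alpha^{1/n}<1/2$. For the full family, $p_{s,a}\notin\mathcal P(s,a)$ whatever the data are.

Let $\mathcal R(\mathcal F)$ be the supremum of the expected regret of BUCRL($\mathcal F$), run with $\delta=1/T$, over MDPs with $S$ states, $A$ actions and diameter at most $D$. For a large universal constant $C_0$, consider the range
$$S\ge32,\qquad A\ge4,\qquad D\ge\max\{6400,\,4\lceil\log_2S\rceil\},\qquad T\ge(SAD)^{C_0}.\tag{1}$$

**Theorem 1 (Exact Regret).** *Under (1), for every $S\le m\le2^S$,*
$$\min_{|\mathcal F|\le m}\mathcal R(\mathcal F)\asymp\sqrt{DSAT\ln T\,\Big(\ln\min\{S,D\}+\frac S{\ln(2m/S)}\Big)}.$$
*For BUCRL, $\mathcal R\asymp\sqrt{DSAT\ln T\,\ln\min\{S,D\}}$. For singletons alone, $\mathcal R\asymp S\sqrt{DAT\ln T}$.*

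Thus matching BUCRL up to a constant is possible exactly when $\ln(2m/S)\gtrsim S/\ln\min\{S,D\}$. A family of polynomial size improves on singletons by at most a factor of order $\sqrt{\ln S}$.

Theorem 1 combines the next three results. Let $d(y)$ be the least number such that every proper subset with at most $y$ states is a disjoint union of at most $d(y)$ members of $\mathcal F$. Put
$$\rho=\sum_{j=0}^{\lfloor\log_2(4\min\{S,H\})\rfloor}d(4S2^{-j}),\qquad L=\ln\frac{8S^2A\ln2T}{\delta}.$$
Always $1\le\rho\le8S$. For the full family, $\rho\asymp\ln(2\min\{S,H\})$.

**Theorem 2 (Upper Bound).** *For every communicating MDP, family $\mathcal F$, $\delta\in(0,1)$ and $T\ge1$, with probability at least $1-C\delta SL^3$,*
$$\mathrm{Regret}(T)\lesssim\sqrt{\rho HSATL}+DS^2AL\ln2T.$$

*Proof Sketch.* Optimism needs coverage only on the level sets of $h$ and of the hitting times. The optimistic bonus is not bounded by a standard deviation, so the usual quadratic potential is not enough. We add to it a corner at each value of $h$, in the spirit of Tanaka's formula. The slope of this potential divides the states into $O(\ln(2\min\{S,H\}))$ groups whose sizes are bounded by a geometric sequence. See Appendix A.1.

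**Theorem 3 (Lower Bound).** *Under (1), every family with $m$ members satisfies*
$$\mathcal R(\mathcal F)\gtrsim\sqrt{DSAT\ln T\,\max\Big\{\ln\min\{S,D\},\frac S{\ln(2m/S)}\Big\}}.$$

*Proof Sketch.* A large bonus makes the algorithm keep playing slightly inferior actions. A random walk with jumps at all dyadic scales gives the first term. A two-colouring of the states that is nearly balanced on every member of $\mathcal F$ gives the second. See Appendix A.2.

The following two propositions are proved in Appendix A.3. The first is used in both bounds, and the second supplies the optimal families.

**Proposition 1 (Concavity of Beta Quantiles).** *Let $\alpha\le1/20$. Then $x\mapsto U_{n,\alpha}(x)$ is strictly concave on $\{0,\dots,n\}$. Consequently, for every family and every $f\in\mathbb R^{\mathcal S}$, some $q\in\mathcal P(s,a)$ satisfies $q(E)=U(X(E))$ on all nonempty sets $E=\{f>z\}$.*

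The transition level is always below $1/20$. So for the full family, sorting the states as in [1, 2] evaluates $\mathcal T_k$ exactly. For any family, each state receives positive mass from some plausible vector. Hence $\mathcal T_k$ is the Bellman operator of a finite communicating MDP, whose actions are vertices of the polytopes, and step 2 can be carried out [17].

Some restriction on $\alpha$ is needed. For $\alpha=1/2$ and $x=0,1,2$, the values $nU(x)$ tend to the Gamma medians $0.693,\ 1.678,\ 2.674$, which are convex (see [15]).

**Proposition 2 (Small Families).** *For every $m\ge S$ there is a family with at most $m$ members and $d(y)\le1+6\sqrt{yS}/\ln(2m/S)$.*

*Proof of Theorem 1.* Theorem 3 gives the lower bounds. The family of Proposition 2 has $\rho\lesssim\ln\min\{S,D\}+S/\ln(2m/S)$. Apply Theorem 2 with $\delta=1/T$ to this family, to the full family and to the singletons. The failure event adds at most $CSL^3$ to the expected regret. Under (1), $L\asymp\ln T$ and the square root dominates. ∎

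## 3 Conclusion

Marginal quantiles have two costs. The term $S/\ln(2m/S)$ comes from using too few subsets. The term $\ln\min\{S,D\}$ comes from moving all level sets to their limits simultaneously, and adding subsets cannot remove it.

Theorem 2 improves the leading term stated in [1], but it does not recover that statement in full. Our additive term is $\tilde O(DS^2A)$ where [1] states $\tilde O(DSA)$, and we do not know whether BUCRL achieves the latter. Our failure probability is $C\delta SL^3$ instead of $\delta$, which can be offset by running the algorithm with a smaller $\delta$.

## A Proofs

Bars denote empirical means, $\mathrm{kl}$ is the Bernoulli divergence, and $\nu(x)=x(1-x)$. Facts 1–5 are stated in Appendix B.

Since $\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{\nu(z)}dz$,
$$\mathrm{kl}(x,y)=\frac{(x-y)^2}{2\nu(\zeta)}\quad\text{for some }\zeta\text{ between }x\text{ and }y.\tag{2}$$
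As $\nu(\zeta)\le\min\{x,y\}+|x-y|$, it follows that
$$n\,\mathrm{kl}(x,y)\le L\ \Longrightarrow\ |x-y|\le\sqrt{2\min\{x,y\}L/n}+2L/n.\tag{3}$$

By the episode rule, $t\le 2t_k$ in episode $k$, and $n_t\ge i/2$ at the $i$-th visit to a pair. So $\sum_{t\le T}1/n_t\lesssim\Gamma:=SA\ln2T$. Each completed episode adds at least 1 to this sum, so there are $O(\Gamma)$ episodes.

We also use the implication
$$\mathcal T_kh\ge h+V^*\ \Longrightarrow\ \mathcal T_ku_k-u_k\ge V^*-t_k^{-1/2}.\tag{4}$$
To see it, note that $\mathcal T_k$ is monotone and commutes with adding constants. Hence $\mathcal T_ku_k-u_k\ge V^*$ at a minimizer of $u_k-h$, and the span condition in step 2 extends this to all states.

### A.1 Proof of Theorem 2

Normalize $0\le h\le H$. On $[0,H]$ define
$$\varphi(y)=\frac{y^2}2+\frac HS\sum_{s}|y-h(s)|,\qquad\varphi'(y)=y+\frac HS\sum_s\operatorname{sgn}(y-h(s)),$$
where $\operatorname{sgn}0=0$. Then $|\varphi'|\le2H$. Put $\psi=\varphi\circ h$.

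For a pair $(s,a)$, write $p=p_{s,a}$, $x=h(s)$ and $Y=h(s')$ with $s'\sim p$. Set
$$G(s,a)=\mathbb E\big[\varphi(Y)-\varphi(x)-\varphi'(x)(Y-x)\big].$$
Convexity of the absolute values and $|ph-h(s)|\le1+\Delta(s,a)$ give
$$\tfrac12\mathbb E(Y-x)^2\le G(s,a)\le p\psi-\psi(s)+2H(1+\Delta(s,a)).\tag{5}$$

An *$h$-interval* is a set $\{s':h(s')\in I\}$ with $I$ a real interval.

**Lemma 1 (Bound on the Bonus).** *Let $\xi(\mathcal S)=0$. Suppose $|\xi(E)|\le\sqrt{\epsilon\,d(|E|)\,p(E)}+\epsilon\,d(|E|)$ for every $h$-interval $E\neq\mathcal S$. Then*
$$|\xi h|\lesssim\sqrt{\epsilon\rho\,(G(s,a)+H)}+\epsilon\rho H.$$

*Proof.* For $y\in[0,H]\setminus\{x\}$, let $\omega(y)=1+|\varphi'(y)-\varphi'(x)|$. Let $\kappa(y)=\mathbb P(Y>y)$ if $y>x$, and $\kappa(y)=\mathbb P(Y<y)$ if $y<x$. By Fubini's theorem $G=\int\kappa\,(\omega-1)$, so $\int\kappa\omega\le G+H$.

The corner of $\varphi$ at $x$ gives $\omega(y)\ge1+|y-x|+H/S$. Also $\omega\le4H$. Partition $[0,H]\setminus\{x\}$ into the intervals
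$$I=\{y:\ \pm(y-x)>0,\ \ 2H2^{-j}<\omega(y)\le4H2^{-j}\},\qquad0\le j\le\log_2(4\min\{S,H\}).$$
Each has length at most $4H2^{-j}\le2\inf_I\omega$.

Let $E_I=\{h\in I\}$. At the value of $h$ in $I$ farthest from $x$, every state of $E_I$ contributes at least $H/S$ to $\omega$. Hence $|E_I|\le4S2^{-j}$, and the numbers $d_I=d(|E_I|)$ satisfy $\sum_Id_I\le2\rho$.

Write $h-x=\sum_I\pm f_I$ with $f_I=|h-x|\mathbf 1_{E_I}$. For $z\ge0$, the set $\{f_I>z\}$ is an $h$-interval inside $E_I$. Integrating the hypothesis over $z$ gives
$$|\xi f_I|\le\sqrt{\epsilon d_I}\,\ell_I+\epsilon d_IH,\qquad\ell_I:=\int_0^H\sqrt{p(f_I>z)}\,dz.$$
Splitting the integral at $\operatorname{dist}(x,I)$ gives $\ell_I\le\operatorname{dist}(x,I)\sqrt{p(E_I)}+\int_I\sqrt\kappa$. By Cauchy–Schwarz and the bound on the length of $I$,
$$\ell_I^2\le2\,\mathbb E\big[(Y-x)^2;\,Y\in I\big]+4\int_I\kappa\omega.$$
So $\sum_I\ell_I^2\le8G+4H$ by (5). Cauchy–Schwarz over $I$ finishes the proof. ∎

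**Coverage of polynomially many sets.** Call a set *tracked* if it is a singleton, an $h$-interval, or a sublevel set of some $\tau_y$. There are at most $3S^2$ tracked sets.

For each pair, consider the Bernoulli sequences given by its rewards and by the indicators of tracked sets. For each such sequence and each $j\le\log_2T$, we require
$$n\,\mathrm{kl}(\text{empirical mean},\text{true mean})\le\ell:=z_\alpha^2/2\qquad(2^j\le n<2^{j+1}).$$
Here $\alpha$ is the level of that sequence at time $2^j$, and $z_\alpha\ge1$ is the upper normal quantile.

Split this range of $n$ into $O(\ell)$ blocks of ratio $1+1/\ell$. By Fact 2, each block fails with probability at most $2e^{1-\ell}\lesssim z_\alpha\alpha$. Since $\ell\le L$, the total failure probability is at most
$$C\delta SL^{3/2}\sum_{j\le\log_2T}\frac1{j+1}\lesssim\delta SL^{3}.$$

Assume that nothing fails. A count is at most the current time, and levels decrease with time. So Fact 1 gives, in every episode, $\hat r\ge r$ and $p_{s,a}(E)\le U(X(E))$ for tracked $E$. By Proposition 1,
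$$\max_{q\in\mathcal P(s,a)}qf\ge p_{s,a}f\qquad\text{for }f=h\text{ and }f=-\tau_y.\tag{6}$$
In particular (4) applies.

Let $n\ge1$, let $q\in\mathcal P(s,a)$, and let $E\ne\mathcal S$ be tracked. Write $E$ as a disjoint union of at most $d=d(|E|)$ members of $\mathcal F$. Fact 1, (3) and Cauchy–Schwarz give
$$|q(E)-\bar p(E)|\le\sqrt{2d\,\bar p(E)L/n}+2dL/n.$$
Applying (3) to $\bar p(E)$ and $p(E)$ as well, we get
$$|q(E)-p(E)|\lesssim\sqrt{d\,p(E)L/n}+dL/n.\tag{7}$$

**Span of $u_k$.** Let $y$ maximize $u_k$. Then $\mathcal T_ku_k(y)\le u_k(y)+1$, so $\mathcal T_ku_k\le u_k+2$ everywhere.

Suppose that $u_k+3\tau_y$ were minimized at some $s\ne y$. Then (6) and $\min_ap_{s,a}\tau_y=\tau_y(s)-1$ would give $\mathcal T_ku_k(s)\ge u_k(s)+3$, a contradiction. So the minimum is at $y$, and $\operatorname{sp}u_k\le3D$.

Let $w_k=u_k-h-\min(u_k-h)$, which lies in $[0,4D]$. Off the coverage event we truncate $w_k$ at $4D$, so that the martingales below have bounded increments.

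**One round.** For $t$ in episode $k$, let $p_t,\Delta_t,G_t$ refer to $(s_t,a_t)$, and let $\sigma_t^2=\operatorname{Var}_{p_t}(w_k)$. Let $q$ be the maximizing plausible vector. By (4) and the definition of the gap,
$$w_k(s_t)-p_tw_k+\Delta_t\le t_k^{-1/2}+(\hat r-r)(s_t,a_t)+(q-p_t)h+(q-p_t)(w_k-p_tw_k).$$
The reward term is $O(\sqrt{L/n_t})$ by Pinsker's inequality. Bound the next term by Lemma 1 and (7). Bound the last by (7) for singletons and Cauchy–Schwarz. This yields
$$w_k(s_t)-p_tw_k+\Delta_t\le b_t:=t_k^{-1/2}+C\Big(\sqrt{\frac{\rho L(G_t+H)}{n_t}}+\sqrt{\frac{SL\sigma_t^2}{n_t}}+\frac{DSL}{n_t}\Big).\tag{8}$$
For an unvisited pair, (8) holds because of its last term.

**Summation.** Put
$$B=\sum_tb_t,\quad R=\sum_t\Delta_t,\quad\Sigma=\sum_t\sigma_t^2,\quad\mathcal G=\sum_tG_t,\quad Z=DSL\Gamma.$$
For a pair visited $N$ times, the sum of $n_t^{-1/2}$ over its visits is $O(\sqrt N)$. Since $G_t$ depends only on the pair, Cauchy–Schwarz gives
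$$B\lesssim\sqrt{\rho SAL(\mathcal G+HT)}+\sqrt{SL\Gamma\Sigma}+Z.\tag{9}$$

We now apply Fact 3 four times. Each application fails with probability at most $e^{-L}\le\delta$.

First, (8) gives $\sigma_t^2\le p_tw_k^2-w_k(s_t)^2+8Db_t$. Telescope within episodes. The remaining martingale has increments $p_tw_k^2-w_k(s_{t+1})^2$, with conditional variances at most $64D^2\sigma_t^2$. With $\lambda=1/(128D^2)$ we obtain
$$\Sigma\le8DB+CD^2(\Gamma+L)+\Sigma/2,\qquad\text{so}\qquad\Sigma\lesssim D(B+Z).$$

Second, sum (8) itself in the same way, with $\lambda=1/(4D)$:
$$R\lesssim B+D\Gamma+\Sigma/D+DL\lesssim B+Z.$$

Third, sum the right inequality in (5). We have $\operatorname{sp}\psi\le2H^2$ and $\operatorname{Var}_{p_t}(\psi)\le4H^2\operatorname{Var}_{p_t}(h)\le8H^2G_t$. With $\lambda=1/(16H^2)$,
$$\mathcal G\lesssim H(T+R+HL)\lesssim H(T+B+Z).$$

Insert these bounds in (9) and use $\rho HSAL\lesssim Z$. This gives
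$$B\lesssim\sqrt{\rho HSATL}+\sqrt{Z(B+Z)}+Z,\qquad\text{hence}\qquad B\lesssim\sqrt{\rho HSATL}+Z.$$

Finally, $\mathrm{Regret}(T)=R+\sum_t(p_th-h(s_t))$. With $\lambda=\min\{1/H,\sqrt{L/(HT)}\}$, the last sum is at most
$$H+2\lambda\mathcal G+L/\lambda\lesssim\sqrt{HTL}+B+Z.$$
This proves Theorem 2. ∎

### A.2 Proof of Theorem 3

We first show how a Markov chain with large bonuses yields an MDP with large regret. Suppose that $\mathcal S$ is partitioned into classes, and that a kernel $P_0$ and a function $h$ satisfy the following conditions.

- $P_0$ has a stationary law $\mu$ with $\frac1{2S}\le\mu(s)\le\frac4S$.
- From any state, $P_0$ reaches any class in expected time at most $D/4$.
- $h$ is constant on classes, $\mu h=0$, and $\|h\|_\infty/D+\|h-P_0h\|_\infty\le1/8$.

Let $P$ have rows $P_s=(1-1/D)P_0(\cdot|s)+\mu/D$. Define
$$K_s=\Big\{v:\ v(\mathcal S)=0,\ |v(E)|\le\sqrt{\nu(P_s(E))}\ \ \forall E\in\mathcal F\Big\},\qquad W_s=\max_{v\in K_s}vh.$$
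The singleton constraints give $W_s\le SD$. The function $E\mapsto\sqrt{\nu(P_s(E))}$ is submodular and invariant under complementation. So Fact 4 gives
$$W_s\ge\Lambda_s:=\int\sqrt{\nu(P_s(h>y))}\,dy.\tag{10}$$

**Lemma 2 (From Bonus to Regret).** *Assume (1). If $W_s\ge W\gtrsim1$ on a set $\mathcal S'$ with $\mu(\mathcal S')\ge1/4$, then $\mathcal R(\mathcal F)\gtrsim W\sqrt{SATL}$.*

*Proof.* Write $O^*(f)$ for a quantity bounded in absolute value by $(SAD\ln T)^Cf$. Taking $C_0$ large makes every $O^*(T^{-c})$ term as small as we need. It also makes $\ln S$ a small fraction of $L\asymp\ln T$.

**The MDP.** Actions $1,\dots,A-2$ follow $P_0$. The other two are *navigation actions*. In a class numbered $0,\dots,b-1$, they send $i$ to $2i$ and to $2i+1$ modulo $b$. They reach any state of the class within $\lceil\log_2S\rceil$ steps, so all minimal hitting times $\tau_y$ are at most $D/2$.

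Now mix every transition vector with $\mu$, giving $\mu$ weight $1/D$. Away from $y$, the best action still decreases the old $\tau_y$ by at least $1/2$ in expectation. So the new diameter is at most $D$. Every transition probability is now at least $1/(2SD)$.

Let $\varepsilon=W\sqrt{SAL/T}=O^*(T^{-1/2})$. Set $\Delta(s,a)=0$ for $a=1$, $\Delta(s,a)=\varepsilon$ for $2\le a\le A-2$, and $\Delta(s,a)=1/4$ for navigation. Rewards are Bernoulli with means
$$r(s,a)=\tfrac12+h(s)-p_{s,a}h-\Delta(s,a)\in[\tfrac18,\tfrac58].$$
Then $V^*=1/2$, the bias is $h$, and the gaps are $\Delta$.

**A likely event.** Let $N(s)$ be the number of visits to $s$ up to time $T$. With probability at least $1/2$, all of the following hold.

- (a) For all pairs and all $n\le T$, we have $n\,\mathrm{kl}(\text{empirical},\text{true})\le L/100$ for rewards, singletons and superlevel sets of $h$.
- (b) Every window of $\lceil4SD\ln T\rceil+1$ rounds visits all states.
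- (c) $N(s)=\sum_tp_t(s)+O^*(\sqrt T)$ for every $s$.

Indeed, (a) fails with probability $O^*(e^{-L/200})$, by Fact 2 on dyadic blocks. Property (b) fails with probability at most $S/T$, and (c) follows from Azuma's inequality. We work on this event.

**Size of the bonus.** Consider an episode with $t_k\ge\sqrt T$ and a pair with count $n$ and transition vector $p$. Define
$$e_{s,a}(u)=\hat r(s,a)-r(s,a)+\max_{q\in\mathcal P(s,a)}(q-p)u.$$
By Fact 1, every limit in $(0,1)$ satisfies
$$0.45L\le n\,\mathrm{kl}(\text{empirical},\text{limit})\le L.\tag{11}$$
With (a) and Proposition 1, this gives $\hat r\ge r$ and $\max_q(q-p)h\ge0$. So (4) applies.

Suppose first that $n\le T^{1/10}$. If $\hat r<7/8$, then $n[\mathrm{kl}(\bar r,\hat r)-\mathrm{kl}(\bar r,r)]\ge0.44L$, and $\mathrm{kl}(\bar r,\cdot)$ is 10-Lipschitz on $[1/8,7/8]$. Otherwise $\hat r-r\ge1/4$. In both cases
$$e_{s,a}(h)\ge T^{-1/10}.\tag{12}$$

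Suppose next that $n>T^{1/10}$. Pinsker's inequality gives
$$\hat r-r\le\sqrt{L/n},\qquad\|q-p\|_1=O^*(n^{-1/2})\quad\text{for all }q\in\mathcal P(s,a).\tag{13}$$
For $E\in\mathcal F$, both limits and $\bar p(E)$ lie within $O^*(T^{-1/20})$ of $p(E)$, while $\nu(p(E))\ge1/(4SD)$. By (2) and (11), each limit therefore differs from $\bar p(E)$ by between $0.9$ and $1.5$ times $\sqrt{\nu(p(E))L/n}$. For $a\le A-2$ this means
$$\bar p+0.9\sqrt{L/n}\,K_s\ \subseteq\ \mathcal P(s,a)\ \subseteq\ \bar p+1.5\sqrt{L/n}\,K_s.$$
Vectors on the left are nonnegative because they satisfy the singleton constraints. In the same way, (a), (2) and (10) give $|(\bar p-p)h|\le0.2W_s\sqrt{L/n}$. Hence
$$0.7W_s\sqrt{L/n}\le e_{s,a}(h)\le(1.7W_s+1)\sqrt{L/n}.\tag{14}$$

**The planner recovers $h$.** Call episode $k$ *settled* if every pair $(s,\pi_k(s))$ has count at least $\sqrt T$. In such an episode put $w=u_k-h$. By (4) and (13), for every $s$,
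$$w(s)-p_{s,\pi_k(s)}w+\Delta(s,\pi_k(s))\le O^*(T^{-1/4})(1+\operatorname{sp}w).$$
At a maximizer of $w$, the left side is at least $\operatorname{sp}w/(2SD)$. So $\operatorname{sp}w=O^*(T^{-1/4})$. The same inequality then shows that $\pi_k$ uses no navigation action.

Moreover, $|e_{s,a}(u_k)-e_{s,a}(h)|\le\max_q\|q-p\|_1\operatorname{sp}w$. So in a settled episode, for $s\in\mathcal S'$ and $a\le A-2$, (12)–(14) give
$$\begin{aligned}&e_{s,a}(u_k)\ge\tfrac12T^{-1/10}&&\text{if }n\le T^{1/10},\\&\tfrac12W_s\sqrt{L/n}\le e_{s,a}(u_k)\le CW_s\sqrt{L/n}&&\text{if }n>T^{1/10}.\end{aligned}\tag{15}$$

By (b) and the episode rule, an unsettled episode lasts $O^*(\sqrt T)$ rounds. There are $O^*(1)$ episodes, so all but $O^*(\sqrt T)$ rounds lie in settled episodes and follow $P$.

By (c), $\|N-NP\|_1=O^*(\sqrt T)$. The kernel $P$ contracts zero-sum vectors in $\ell_1$ by the factor $1-1/D$. Therefore $\|N-T\mu\|_1=O^*(\sqrt T)$. In particular,
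$$\frac T{3S}\le N(s)\le\frac{5T}S,\qquad N(\mathcal S')\ge\frac T5.$$

**Inferior actions are played often.** Fix $s\in\mathcal S'$ and a small universal $\theta>0$. Suppose that actions $2,\dots,A-2$ are played at $s$ fewer than $\theta N(s)$ times in total. Since $A-3\ge A/4$, one of them, say $a$, always has count at most $4\theta N(s)/A$.

Action 1 is then played at $s$ at least $3N(s)/4$ times in settled episodes. So it is chosen in a settled episode in which its starting count is at least $N(s)/4$. Actions 1 and $a$ have the same transition vector, so this choice implies $e_{s,a}(u_k)\le\varepsilon+e_{s,1}(u_k)$. By (15),
$$\frac{W_s}4\sqrt{\frac{AL}{\theta N(s)}}\le W_s\sqrt{\frac{5AL}{N(s)}}+2CW_s\sqrt{\frac L{N(s)}}.$$
This also covers the first case of (15), because the left side is $O^*(T^{-1/2})$. For small $\theta$ the inequality is false.

Thus $\sum_t\Delta_t\ge\theta\varepsilon T/5$ on our event. Consequently
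$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_t\Delta_t+\mathbb E[h(s_{T+1})-h(s_1)]\ge\frac{\theta\varepsilon T}{10}-D\gtrsim W\sqrt{SATL}.\qquad∎$$

It remains to construct two chains.

**A walk with jumps at all scales.** Let $M=2^{J+3}$ be the largest power of two not exceeding $\min\{S,\sqrt D/5\}$. Then $J\ge1$ and $J\asymp\ln\min\{S,D\}$. Take $M$ classes indexed by $\mathbb Z_M$, with sizes differing by at most one. Put $\beta=8M^2/(JD)\le0.32$.

Under $P_0$, the class index makes each of the jumps $\pm2^j$, $0\le j<J$, with probability $\beta4^{-j}$, and otherwise stays. The next state is uniform in the resulting class. The law $\mu$ gives mass $1/M$ to each class and is uniform within classes.

The walk on $\mathbb Z_M$ has eigenvalues $1-\gamma_k$, where
$$\gamma_k=4\beta\sum_{j<J}4^{-j}\sin^2(\pi k2^j/M).$$
Its hitting time at displacement $x$ is $\sum_{k=1}^{M-1}(1-\cos(2\pi kx/M))/\gamma_k$, as substitution in the hitting-time equations shows.

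Each $j$ with $k2^j\le M/2$ contributes at least $16\beta k^2/M^2$ to $\gamma_k$. There is at least one such $j$ when $k\le M/2$, and there are at least $J/2$ when $k\le2^{J/2}$. So hitting times are at most
$$4\sum_{k=1}^{M/2}\frac1{\gamma_k}\le\frac{M^2}{4\beta}\Big(\frac{\pi^2}{3J}+2^{1-J/2}\Big)\le\frac{3M^2}{2\beta J}\le\frac D4.$$

On class $x$, let $h(x)=\frac D{3000}\sin(2\pi x/M)$. Then $h-P_0h=\gamma_1h$ and $\gamma_1\le32\pi^2/D<316/D$. So all three conditions hold.

Let $\mathcal S'$ consist of the classes with $|x|\le M/8$. All jumps from these classes stay in $[-3M/16,3M/16]$. There $h$, as a function of a real variable, has slope at least $cD/M$.

For $y$ strictly between $h(x+2^{j-1})$ and $h(x+2^j)$, we have $P_s(h>y)\ge\beta4^{-j}/2$ and $P_s(h\le y)\ge1/4$. These $J$ ranges of $y$ are disjoint, and each contributes at least $c\sqrt\beta D/M$ to (10). Hence
$$W_s\gtrsim J\sqrt\beta\,D/M\asymp\sqrt{D\ln\min\{S,D\}}.$$

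**A colouring balanced on $\mathcal F$.** Let $\ell=\ln(32m/S)\le 5\ln(2m/S)$, and note that $\ell\le S$. For $E\in\mathcal F$, let $E'$ be the smaller of $E$ and its complement.

Apply Fact 5 to the all-ones vector with threshold 0, and to the vectors $\mathbf 1_{E'}$ with threshold $4\sqrt\ell$. Its condition reads $1+S/32\le S/16$, which holds. We obtain $\chi\in[-1,1]^{\mathcal S}$ with
$$\chi(\mathcal S)=0,\qquad\|\chi\|_1\ge S/4,\qquad|\chi(E)|\le4\sqrt{\ell|E'|}\quad(E\in\mathcal F).$$

The two classes $\{\chi>0\}$ and $\{\chi\le0\}$ each have at least $S/8$ states. Let $\mu$ give each class mass $1/2$, uniformly within it. Put $\beta=8/D$ and $P_0(\cdot|s)=(1-\beta)\mathbf 1_{\{s\}}+\beta\mu$. Let $h=D/100$ on the first class and $h=-D/100$ on the second. Changing class takes expected time $D/4$, and all three conditions hold.

Since $P_s\ge\beta\mu$, we have $\nu(P_s(E))\ge\beta|E'|/(4S)$. Therefore $\frac18\sqrt{\beta/(S\ell)}\,\chi\in K_s$ for every $s$, and
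$$W_s\ge\frac D{800}\sqrt{\frac\beta{S\ell}}\,\|\chi\|_1\gtrsim\sqrt{\frac{DS}{\ln(2m/S)}}.$$

Applying Lemma 2 to the two chains proves Theorem 3. ∎

### A.3 Useful Results

**Proof of Proposition 1.** Concavity is vacuous for $n<2$, so let $n\ge2$. Write $U_k=U(k)$, $g_k=U_k-U_{k-1}$ and $l_j=1-U_{n-j}$. Then $\mathbb P(\mathrm{Bin}(n,l_j)\ge j)=\alpha$ for $j\ge1$. We must show that $g_1>\dots>g_n$.

*Step 1: three inequalities at the ends.* We claim that
$$U_1<2U_0,\qquad l_2>2l_1,\qquad l_3>2l_2\ \ (\text{if }n\ge3).\tag{16}$$

For the first, let $p=U_0$, so that $(1-p)^n=\alpha$. We may assume $2p<1$. By Markov's inequality for $4^{-\mathrm{Bin}(n,2p)}$,
$$\mathbb P(\mathrm{Bin}(n,2p)\le1)\le4(1-3p/2)^n\le4\alpha^{3/2}<\alpha.$$

For the second, let $p=l_1$. Then $np\le-\ln(1-\alpha)\le2\alpha$, so $\mathbb P(\mathrm{Bin}(n,2p)\ge2)\le2(np)^2<\alpha$.

For the third, let $p=l_2$ and $\eta=3/(8(n-2))$. A binomial variable with $n$ trials and success odds $\eta$ is at most 1 with probability
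$$\frac{11/8+2\eta}{(1+\eta)^n}\le\frac{11}8e^{-3/8}<0.95.$$
Here we used $(1+\eta)^{3/2}\ge1+3\eta/2$ and $(1+\eta)^{n-3/2}\ge e^{3/8}$. The latter follows from $\ln(1+\eta)\ge2\eta/(2+\eta)$. Hence $p/(1-p)<\eta$, and in particular $2p<1$.

Let $f(t)=n(n-1)t(1-t)^{n-2}$, so that $\int_0^pf=\alpha$. Since $f(t)/t$ decreases, $\int_0^ptf(t)\,dt\le2p\alpha/3$. Therefore
$$\mathbb P(\mathrm{Bin}(n,2p)\ge3)=\int_0^p4n(n-1)(n-2)t^2(1-2t)^{n-3}dt\le\frac{4(n-2)}{1-p}\cdot\frac{2p\alpha}3<\alpha.$$

*Step 2: comparing consecutive increments.* For $1\le k\le n-2$ we claim that
$$\frac{1-U_{k-1}}{n-k}<g_k<\frac{U_{k-1}}k\ \Longrightarrow\ g_{k+1}<g_k.\tag{17}$$
If $U_k+g_k\ge1$, this follows from $U_{k+1}<1$. Otherwise define
$$\theta_k(t)=\frac{\alpha-\mathbb P(\mathrm{Bin}(n,t)\le k-1)}{\mathbb P(\mathrm{Bin}(n,t)=k)}.$$
This function is 0 at $U_{k-1}$, is 1 at $U_k$, and lies in $[0,1]$ between them. It exceeds 1 exactly when $t>U_k$. Differentiation gives
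$$\theta_k'=(1-\theta_k)a+\theta_kb,\qquad a=\frac kt,\quad b=\frac{n-k}{1-t}.$$

On $[U_{k-1},U_k]$, the function $\zeta(t)=\theta_{k+1}(t+g_k)$ also starts at 0. It solves the same equation with coefficients
$$\tilde a=\frac{k+1}{t+g_k},\qquad\tilde b=\frac{n-k-1}{1-t-g_k}.$$
The hypothesis of (17) gives $t>kg_k$ and $1-t<(n-k)g_k$. These say that $\tilde a>a$ and $\tilde b>b$. Thus
$$(\zeta-\theta_k)'-(\tilde b-\tilde a)(\zeta-\theta_k)=(1-\theta_k)(\tilde a-a)+\theta_k(\tilde b-b)>0.$$
An integrating factor gives $\zeta(U_k)>1$. This means $U_k+g_k>U_{k+1}$, which proves (17).

*Step 3: weak concavity implies strict concavity.* Suppose $g_1\ge\dots\ge g_n$, and let $k\le n-2$. By (16), $U_0>g_1$, so
$$U_{k-1}=U_0+g_1+\dots+g_{k-1}>kg_k.$$
Also $l_2<l_3-l_2=g_{n-2}$, so
$$1-U_{k-1}=g_k+\dots+g_{n-2}+l_2<(n-k)g_k.$$
Then (17) gives $g_{k+1}<g_k$. The remaining inequality $g_n<g_{n-1}$ is $l_2>2l_1$.

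*Step 4: continuity in $\alpha$.* The set of $\alpha\in(0,1/20]$ for which $U$ is strictly concave is relatively open. By Step 3 it is also relatively closed. As $\alpha\to0$ we have $l_j\sim(\alpha/\binom nj)^{1/j}$, so $l_{j+1}/l_j\to\infty$ and the set is nonempty. It is therefore the whole interval.

*Step 5: the plausible vector.* By concavity, $E\mapsto U(X(E))$ is submodular. It remains so when its value at $\emptyset$ is lowered to 0. Apply Fact 4 with the states in decreasing order of $f$. The resulting $q$ is nonnegative because $U$ increases, and it has mass $U(n)=1$. It satisfies every upper constraint, with equality on the nonempty sets $\{f>z\}$. The lower constraints are the upper constraints of the complements. ∎

**Proof of Proposition 2.** If $m<8S$, take the singletons, for which $d(y)\le\min\{y,S\}\le\sqrt{yS}$.

Otherwise put $b=\sqrt{m/(2S)}\ge2$ and number the states $1,\dots,S$. Let $\mathcal F$ consist of the nonempty proper sets $\{s_1<\dots<s_k\}$ with
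$$\prod_{i=2}^k2(s_i-s_{i-1})\le b.$$
This includes all singletons. Since $\sum_{g\ge1}(2g)^{-2}<1/2$,
$$|\mathcal F|\le Sb^2\sum_{k\ge0}\Big(\sum_{g\ge1}(2g)^{-2}\Big)^k\le2Sb^2=m.$$

Given a proper set with at most $y$ states, scan it from left to right. Start a new piece whenever the product would exceed $b$. Every piece but the last, together with the gap that follows it, has product greater than $b$. So the number $d$ of pieces satisfies
$$(d-1)\ln b\le\sum_i\ln\big(2(s_i-s_{i-1})\big)\le\sum_i\sqrt{2(s_i-s_{i-1})}\le\sqrt{2yS}.$$
Finally, $\ln b\ge\frac14\ln(2m/S)$ because $m\ge8S$. ∎

## B Previously known results

**Fact 1 (Binomial tails; [18] and Chernoff's bound).** Let $\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the normal distribution function. For $x<n$, we have $U(x)>x/n$ and
$$z_\alpha^2/2\le n\,\mathrm{kl}(x/n,U(x))\le\ln(1/\alpha).$$
The symmetric statement holds for lower limits. The left inequality inverts the bound
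$$\mathbb P(\mathrm{Bin}(n,p)\le x)\ge\Phi\Big(\operatorname{sgn}(x/n-p)\sqrt{2n\,\mathrm{kl}(x/n,p)}\Big)$$
of [18], as is done in [1]. Mills' ratio gives $e^{-z_\alpha^2/2}\lesssim z_\alpha\alpha$ when $z_\alpha\ge1$, and $z_\alpha^2\ge\ln(1/\alpha)$ when $\alpha\le e^{-4}$.

**Fact 2 (Maximal Chernoff bound; see [21]).** The running means $\bar X_n$ of independent Bernoulli($p$) variables satisfy
$$\mathbb P\big(\exists n\ge n_0:\ \mathrm{kl}(\bar X_n,p)>x\big)\le2e^{-n_0x}.$$

**Fact 3 (Freedman [20]).** Let $\xi_t\le b$ be martingale differences with conditional variances $v_t$, and fix $0<\lambda\le1/b$. With probability at least $1-e^{-L}$,
$$\sum_{t\le T}\xi_t\le\lambda\sum_{t\le T}v_t+L/\lambda.$$

**Fact 4 (Greedy vector; Edmonds [19]).** Let $F$ be submodular on $\mathcal S$ with $F(\emptyset)=0$, and order the states as $s_1,\dots,s_S$. Put $v(s_i)=F(\{s_1,\dots,s_i\})-F(\{s_1,\dots,s_{i-1}\})$. Then $v(E)\le F(E)$ for all $E$, with equality on initial segments.

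**Fact 5 (Partial colouring; [13, Theorem 4]).** Let $v_j\in\mathbb R^S$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le S/16$. Then some $\chi\in[-1,1]^S$ has $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and $|\chi(s)|\ge1/2$ for at least $S/2$ coordinates.
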